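# The Number of Mass Points of the Optimal Input of the Degraded Discrete-Time Poisson Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltani and Rezki showed that the secrecy-capacity-achieving input of the degraded discrete-time Poisson wiretap channel has finitely many mass points under a peak constraint $\mathcal A$ and an average constraint $\mathcal E$. We count these points when both dark currents are positive. Suppose that $\mathcal E$ is below a threshold that depends only on the channel. For equal channel gains there are exactly two mass points, whatever the peak. For unequal gains we determine their number to within two consecutive integers. It grows like $\log\mathcal A/\log\rho$, where $\rho$ is fixed by the slope of the secrecy capacity in $\mathcal E$.

For arbitrary $\mathcal E$, the support stays finite without a peak constraint if and only if the gains are equal and $\mathcal E$ is below a finite critical value. This corrects the earlier claim that the support is then always infinite. We also prove an explicit $O(\mathcal A)$ upper bound on the whole boundary of the rate-equivocation region. For unequal gains, we prove lower bounds of order $\log\mathcal A$ (fixed average) and $\sqrt{\mathcal A}$ (peak only), and we find the low-intensity secrecy capacity under an average constraint alone up to $o(\mathcal E)$.

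## I. Introduction

### A. Background

An intensity-modulated optical link with rectangular pulses and photon-counting receivers is modeled by the discrete-time Poisson channel. Adding a degraded eavesdropper gives the discrete-time Poisson wiretap channel (DT–PWC). Its optimal input is discrete, and the number of mass points is the number of intensity levels that an optimal transmitter uses. This paper studies that number.

### B. Summary of Prior Work

Following Smith [2], Shamai [3] proved that the peak-constrained Poisson channel has a finitely supported optimal input. Under an average constraint alone the support is infinite [4]. Under a peak constraint alone, Dytso, Barletta and Shamai [5], [6] bounded the support size between orders $\sqrt{\mathcal A}$ and $\mathcal A$. Fan et al. [7] recently obtained its exact asymptotics, of order $\mathcal A^{2/3}$. At low average intensity, Lapidoth et al. [8] found the capacity to be of order $\mathcal E\log\log(1/\mathcal E)$, and Li [9] identified the leading constant. None of these results involves an eavesdropper.

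Wyner [10] characterized the rate-equivocation region of degraded wiretap channels. For the continuous-time Poisson wiretap channel, binary inputs are optimal [11]. For the amplitude-constrained Gaussian wiretap channel, support-size bounds appear in [12], [13], but the lower bounds do not grow with the amplitude.

The closest work is that of Soltani and Rezki [1]. Their Theorems 1 and 3 show that, under peak and average constraints, the optimal inputs of the DT–PWC are unique and finitely supported. The proofs give no bound on the support size, and we know of no later bound for this channel. Their Theorem 2 asserts that the support is always infinite under an average constraint alone. Their Theorem 8 determines the low-intensity secrecy capacity for unequal gains within a factor of four.

### C. Contributions

We turn the finiteness theorem of [1] into a count at low average intensity. For all average intensities, we decide when finiteness survives the removal of the peak constraint. Table I lists the results on the support size.

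**Table I. Number of mass points of the secrecy-capacity-achieving input as $\mathcal A\to\infty$.**

| Average constraint | Equal gains | Unequal gains |
|---|---|---|
| Fixed $\mathcal E\le\mathcal E_0$ | exactly $2$ | $\sim\log\mathcal A/\log\rho$ |
| Any fixed $\mathcal E<\infty$ | bounded iff $\mathcal E<\mathcal E_c$ | $\Omega(\log\mathcal A)$ and $O(\mathcal A)$ |
| None | unbounded and $O(\mathcal A)$ | $\Omega(\sqrt{\mathcal A})$ and $O(\mathcal A)$ |

The threshold $\mathcal E_0$ is not explicit. Above it, we do not determine the order of growth in the unbounded cases.

The optimality conditions that we use are those of [1]–[3], and the derivative identities appear in [6]. Our linear upper bound adapts the zero-counting argument of [6]. Comparing the growth of the information density with that of the cost, in order to bound a support, is a classical device; see [14]. The main new step, Lemma 4, shows that a sharp switch in the legitimate receiver's posterior can support only one mass point.

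### D. Paper Organization

Section II defines the channel. Section III states the results, Section IV proves them, and Section V concludes. Three supporting proofs are in the appendices.

## II. The Degraded Discrete-Time Poisson Wiretap Channel

### A. Channel Model

The input satisfies $0\le X\le\mathcal A$ and $\mathbb E[X]\le\mathcal E$, where $\mathcal A,\mathcal E\in(0,\infty]$ are not both infinite. Given $X=x$, the legitimate output $Y$ and the eavesdropper's output $Z$ are Poisson with means $(\alpha_Bx+\lambda_B)\Delta$ and $(\alpha_Ex+\lambda_E)\Delta$. The gains $\alpha_B,\alpha_E$, the dark currents $\lambda_B,\lambda_E$ and the pulse duration $\Delta$ are fixed and positive. As in [1], we assume that $\alpha_B\ge\alpha_E$ and $\lambda_B/\alpha_B\le\lambda_E/\alpha_E$, with at least one inequality strict. Logarithms are natural.

We work with $S=(\alpha_BX+\lambda_B)\Delta$ and set

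$$b=\lambda_B\Delta,\quad \eta=\frac{\alpha_E}{\alpha_B},\quad d=(\lambda_E-\eta\lambda_B)\Delta,\quad T=b+\alpha_B\mathcal A\Delta,\quad m=\alpha_B\mathcal E\Delta .$$

The constraints become $b\le S\le T$ and $\mathbb E[S-b]\le m$. The outputs have conditional means $S$ and $r(S)$, where $r(s)=\eta s+d$. Here $0<\eta\le1$, $d\ge0$ and $(\eta,d)\ne(1,0)$. We generate $Z$ by keeping each count of $Y$ with probability $\eta$ and adding independent Poisson noise of mean $d$. A peak constraint alone is equivalent to $m=T-b$, so we may take $m<\infty$.

### B. The Rate-Equivocation Characterization

The boundary of the rate-equivocation region is traced by the maximizers of

$$J(F)=I(S;Y)-(1-\mu)I(S;Z),\qquad 0\le\mu\le1,$$

over feasible laws $F$ of $S$ [1], [10]. Let $V(T,m)$ be the maximum. For $\mu=0$, the secrecy capacity is $C_S(\mathcal A,\mathcal E)=V(T,m)/\Delta$.

By Lemma 1 below, the maximizer is unique and discrete, and $V$ is differentiable in $m$. We call the mass points of the maximizer *atoms* and write $N_\mu(\mathcal A,\mathcal E)$ for their number. Unless stated otherwise, $\mu=0$ and $N=N_0$.

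## III. Main Results

### A. Structure of the Secrecy-Capacity-Achieving Distributions

**Theorem 1.** There are constants $\mathcal E_0,\mathcal A_0,C>0$, depending only on the channel, such that the following holds for $0<\mathcal E\le\mathcal E_0$. The optimal input has a mass point at $X=0$, and:

(a) If $\alpha_B=\alpha_E$, then $N(\mathcal A,\mathcal E)=2$ for every $0<\mathcal A\le\infty$.

(b) If $\alpha_B>\alpha_E$, then $N(\mathcal A,\mathcal E)=2$ for $\mathcal A<\mathcal A_0$. For $\mathcal A_0\le\mathcal A\le\infty$, define $\rho=\rho(\mathcal A,\mathcal E)>1$ by

$$\log\rho-1+\frac1\rho=\frac1{\alpha_B-\alpha_E}\,\frac{\partial C_S}{\partial\mathcal E}(\mathcal A,\mathcal E).$$

Then the atoms $b=s_0<s_1<\cdots$ satisfy

$$\Big|\log\frac{s_n}{s_{n-1}}-\log\rho\Big|\le Cs_{n-1}^{-1/4},\qquad|\log s_n-n\log\rho|\le C. \tag{1}$$

For $\mathcal A_0\le\mathcal A<\infty$,

$$-\frac14\le N(\mathcal A,\mathcal E)-\frac{\log[(\alpha_B\mathcal A+\lambda_B)\Delta]}{\log\rho}\le\frac54. \tag{2}$$

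In particular, $N(\mathcal A,\mathcal E)\sim\log\mathcal A/\log\rho(\infty,\mathcal E)$ as $\mathcal A\to\infty$.

The proof, in Section IV-B, moves upward through the atoms. Each new atom must sit where the legitimate receiver's posterior leaves the previous atom. There is room for only one atom at that place, and the optimality equation then gives its position.

The next two theorems allow any average intensity.

**Theorem 2.** Let $\alpha_B=\alpha_E$. There is $\mathcal E_c\in(0,\infty)$ with the following properties.

(a) If $\mathcal E<\mathcal E_c$, then $N(\infty,\mathcal E)<\infty$, and one and the same input is optimal for all sufficiently large $\mathcal A$.

(b) If $\mathcal E_c\le\mathcal E<\infty$, then $N(\infty,\mathcal E)=\infty$. In this range, neither $C_S(\infty,\mathcal E)$ nor its optimal input depends on $\mathcal E$.

(c) If $\mathcal E_c\le\mathcal E\le\infty$, then $N(\mathcal A,\mathcal E)\to\infty$ as $\mathcal A\to\infty$.

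**Theorem 3.** Let $\alpha_B>\alpha_E$.

(a) For each $\mathcal E<\infty$, we have $N(\infty,\mathcal E)=\infty$. There is also $c>0$, depending on $\mathcal E$ and the channel, such that $N(\mathcal A,\mathcal E)\ge c\log\mathcal A$ for all large $\mathcal A$.

(b) For $\mathcal A<\infty$,

$$N(\mathcal A,\mathcal E)\ge\frac{\sqrt T-\sqrt b}{2}\sqrt{\frac{1-\eta}{V(T,m)\max\{1,\mathcal A/\mathcal E\}+\log2}}.$$

By [1, Theorem 10], $V\le(a^2/2+a)/b+\log(1/\eta)$ with $a=d/\eta$. Part (b) therefore gives $N=\Omega(\sqrt{\mathcal A})$ under a peak constraint alone, and also when $\mathcal E/\mathcal A$ is fixed.

*Remark.* Theorems 1(a) and 2(a) contradict the equal-gain case of [1, Theorem 2], and hence the corresponding $\mu=0$ case of [1, Theorem 4]. The argument there assumes a bounded support for one value of $\mathcal E$. It then integrates the Lagrange multiplier over all $\mathcal E$ as if the bound were uniform. We do not use those two theorems.

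### B. Structure of the Distributions Exhausting the Rate-Equivocation Region

**Theorem 4.** For every $\mu\in[0,1]$, $\mathcal A<\infty$ and $\mathcal E\in(0,\infty]$,

$$N_\mu(\mathcal A,\mathcal E)\le2+\frac12\Big[eT+\log\Big(1+2eT\log\frac Tb\Big)+\xi\Big],$$

where $\xi=\log(1+e\eta T/d)$ if $d>0$, and $\xi=-\log(1-\eta)$ if $d=0$.

The bound is uniform in $\mu$ and $\mathcal E$. At $\mu=1$ with no average constraint, [7] gives a smaller order of growth.

### C. Asymptotic Behavior in the Low-Intensity Regime

**Theorem 5.** Let $\alpha_B>\alpha_E$ and $\mathcal A=\infty$, and put $g(\mathcal E)=\log\log\frac1{\mathcal E}-\log\log\log\frac1{\mathcal E}$. As $\mathcal E\to0$, we have $\log\rho(\infty,\mathcal E)=g(\mathcal E)+O(1)$ and

$$\frac{C_S}{\mathcal E}=(\alpha_B-\alpha_E)\big[g(\mathcal E)-1-\log(\lambda_B\Delta)\big]+\alpha_E\log\frac{\alpha_B\lambda_E}{\alpha_E\lambda_B}+o(1).$$

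This closes the gap in [1, Theorem 8]. The proof is in Appendix C.

## IV. Proof of the Main Results

### A. Preliminaries

Let $\pi_x$ be the Poisson law with mean $x$. The symbols $\mathbb P_x$ and $\mathbb E_x$ refer to the outputs when $S=x$. The laws $P_Y,P_Z$ and the posteriors $P(\cdot\mid Y=y)$, $P(\cdot\mid Z=z)$ are those induced by a feasible input law $F$. The constants $c,C>0$ may change from line to line. They depend only on the channel and on an upper bound for $m$.

Define

$$i_B(x)=D(\pi_x\|P_Y),\qquad i_E(x)=D(\pi_{r(x)}\|P_Z),\qquad j=i_B-(1-\mu)i_E,$$

so that $J(F)=\int j\,dF$. For $\mu=0$, the chain rule gives

$$j(x)=\mathbb E_x\,D(P_{Y|Z,S=x}\|P_{Y|Z})\ge0. \tag{3}$$

The posterior means are

$$\hat s(y)=\mathbb E[S\mid Y=y]=\frac{(y+1)P_Y(y+1)}{P_Y(y)},\qquad \hat r(z)=\mathbb E[r(S)\mid Z=z]=\frac{(z+1)P_Z(z+1)}{P_Z(z)}.$$

They are nondecreasing by the Cauchy–Schwarz inequality. Put $\ell_B=\log\hat s$, $\ell_E=\log\hat r$, $v_B(y)=\ell_B(y+1)-\ell_B(y)\ge0$ and $v_E(z)=\ell_E(z+1)-\ell_E(z)\ge0$.

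Jensen's inequality gives $e^{\hat s(y)/2}\le\mathbb E[e^{S/2}\mid Y=y]\le2^y/P_Y(y)$, and the same argument applies to $Z$. Hence

$$\hat s(y)\le2y-2\log P_Y(y),\qquad \hat r(z)\le2z-2\log P_Z(z). \tag{4}$$

Since $F([b,b+2m])\ge1/2$, we have $P_Y(y)\ge cb^y/y!$ and $P_Z(z)\ge c\,r(b)^z/z!$. Therefore

$$-C\le\ell_B(y),\ \ell_E(y)\le\log[C(y+2)\log(y+2)]. \tag{5}$$

These bounds justify termwise differentiation. From $\frac{d}{dx}\mathbb E_xf(Y)=\mathbb E_x[f(Y+1)-f(Y)]$ we obtain

$$j'(x)=\log x-\mathbb E_x\ell_B(Y)-(1-\mu)\eta\,[\log r(x)-\mathbb E_x\ell_E(Z)], \tag{6}$$

$$j''(x)=q(x)-\mathbb E_xv_B(Y)+(1-\mu)\eta^2\,\mathbb E_xv_E(Z), \tag{7}$$

where $q(x)=1/x-(1-\mu)\eta^2/r(x)$. The expectations here are entire functions of $x$. For $x\ge b$ we have $c/x^2\le q(x)\le1/x$ and $q'(x)\le0$.

If input laws with bounded means converge weakly, then $j$ and $j''$ converge locally uniformly, by dominated convergence. The functional $J$ also converges. Indeed, $I(S;Y)=H(Y)-\int H(\pi_s)\,dF(s)$, entropy is continuous on laws on $\{0,1,\dots\}$ with bounded mean, and $H(\pi_s)=O(\log(2+s))$. The same holds for $I(S;Z)$.

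**Lemma 1.** For every $\mu\in[0,1]$, the maximizer $F$ exists and is unique. The function $V$ is concave and differentiable in $m>0$. With $\gamma=\partial V/\partial m\ge0$ and $\kappa=V-\gamma m\in[0,C]$,

$$\Psi(x):=j(x)-\gamma(x-b)-\kappa\le0\quad\text{on }[b,T], \tag{8}$$

with equality on the support of $F$. The support has at least two points, and finitely many in each bounded interval. If $\gamma>0$, then $\mathbb E[S-b]=m$.

The proof is in Appendix A. By (8), $\Psi'(s)\ge0$ at every atom $s>b$. If also $s<T$, then $\Psi'(s)=0$ and $\Psi''(s)\le0$. Note that $\gamma=\alpha_B^{-1}\,\partial C_S/\partial\mathcal E$ when $\mu=0$.

**Lemma 2.** Let $\eta<1$ and let $F$ be optimal. For $x\in[b,T]$, each of $i_B(x)$, $\mathbb E_x\hat s(Y)$ and $\mathbb E_x\hat r(Z)$ is at most $C(1+\gamma)x$.

*Proof.* The event that all counts are kept and none is added gives $P_Z(z)\ge e^{-d}\eta^zP_Y(z)$. Hence $i_E(x)\le i_B(r(x))+Cx$, and (8) yields

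$$i_B(x)\le i_B(r(x))+C(1+\gamma)x.$$

For $x\ge x_0:=\max\{b,2d/(1-\eta)\}$ we have $r(x)\le(1+\eta)x/2$, while $i_B\le C$ on $(0,x_0]$. Iterating and summing a geometric series bounds $i_B$. The other two bounds follow from (4), since $\mathbb E_x[-\log P_Y(Y)]=i_B(x)+H(\pi_x)$ and $i_E\le i_B$. ∎

**Lemma 3.** Let $\eta=1$, let $F$ be feasible, and put $\phi(z)=\mathbb E[1/S\mid Z=z]$. Then, for $x\ge b$,

$$j(x)\le d\,r(x)\,\mathbb E_x\phi(Z+1)+C\log(x+2). \tag{9}$$

Moreover, with $r_0=b+d$,

$$\mathbb E[S\,j(S)]\le\Gamma:=\frac{2d(r_0+2)}{b}\sqrt{3+1/r_0}. \tag{10}$$

The proof is in Appendix B.

### B. Proof of Theorem 1

Throughout this subsection $m\le1$, so all constants depend only on the channel.

#### 1) The first gap

Fix $M>b$. As $m\to0$, the optimal law tends to $\delta_b$ and $V\to0$, uniformly in $T$. By (7), $\Psi''\to q>0$ uniformly on $[b,M]$. So for small $m$ there is no atom in $(b,\min\{M,T\})$.

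If $T\le M$, the atoms are therefore $b$ and $T$. If $T\ge M$, then $b$ is an atom once $m<M-b$, and the next atom is at least $M$. In that case (8) at $x=M$ gives

$$\gamma\ge\frac{D(\pi_M\|\pi_b)-D(\pi_{r(M)}\|\pi_{r(b)})}{M-b}-o(1)\qquad(m\to0).$$

As $M\to\infty$, this fraction tends to $\infty$ if $\eta<1$, and to $\log(1+d/b)$ if $\eta=1$.

We choose $M$ large and then $m$ small. It remains to treat the case in which $s_0=b$, $s_1\ge M$ and $\gamma\ge\gamma_0$. Here $\gamma_0=\frac12\log(1+d/b)$ if $\eta=1$, and $\gamma_0$ is as large as we wish if $\eta<1$. The choice of $M$ defines $\mathcal A_0$.

#### 2) One atom at each switch of the posterior

Let $u<s$ be consecutive atoms with $s\ge8u$ and $s$ large. Put $w=s^{2/3}$, and call a quantity *negligible* if it is $O(s^{-5})$.

A Poisson variable with mean of order $s$ deviates from its mean by $w/2$ or more with probability at most $e^{-cs^{1/3}}$. By (5), such deviations contribute negligibly to (6), to (7), and to the derivative of (7).

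Bayes' rule gives

$$\ell_B(y)=\log u+\log\frac{P(u\mid Y=y)}{P(u\mid Y=y+1)},\qquad \ell_E(z)=\log r(u)+\log\frac{P(u\mid Z=z)}{P(u\mid Z=z+1)}. \tag{11}$$

For an atom $t$, define the odds

$$\omega_B(t,y)=\frac{P(t\mid Y=y)}{P(u\mid Y=y)},\qquad \omega_E(t,z)=\frac{P(t\mid Z=z)}{P(u\mid Z=z)}.$$

A unit increase in $y$ multiplies $\omega_B$ by $t/u$, and a unit increase in $z$ multiplies $\omega_E$ by $r(t)/r(u)$. Also,

$$\frac{\omega_E(t,z)}{\omega_B(t,y)}=\Big(\frac{r(t)}{r(u)}\Big)^z\Big(\frac ut\Big)^ye^{(1-\eta)(t-u)}. \tag{12}$$

Let $\tau$ be the least $y$ with $P(S\ge s\mid Y=y)\ge1/2$. The odds of $\{S\ge s\}$ against $\{S\le u\}$ at least double at each step, so

$$P(S\ge s\mid Y=y)\le2^{y+1-\tau}\ \ (y<\tau),\qquad P(S\le u\mid Y=y)\le2^{\tau-y}\ \ (y\ge\tau). \tag{13}$$

Furthermore, $\ell_B(y)\ge\log(s/2)$ for $y\ge\tau$.

Call an atom $x\ge s$ *early* if $\mathbb P_x(Y<\tau)\ge(\log s)^{-2}$. If $s$ is early, the tail bound gives $\tau\ge s-w$. We use two hypotheses:

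- **(H1)** $P(S<u\mid Y=y)\le s^{-5}$ for $y\ge s/2$.
- **(H2)** $P(S\ne u\mid Z=z)\le s^{-5}$ for $|z-r(s)|\le6w$.

**Lemma 4.** Suppose that $s<T$ is sufficiently large and early, and that (H1) holds.

(i) We have $\tau\le s+2w$, and every early atom is at most $s+4w$.

(ii) If (H2) also holds, then $s$ is the only early atom.

*Proof.* Put $L=\lceil\log^2s\rceil$ and $G(x)=\mathbb E_xv_B(Y)$. By (H1), (11) and (13),

$$v_B(y)\text{ is negligible for }s/2\le y\le\tau-L-2. \tag{14}$$

(i) If $\tau>s+2w$, then $G(s)$ is negligible. Then (7) gives $\Psi''(s)\ge q(s)-G(s)>0$, which is impossible at an interior atom. So $\tau\le s+2w$. For $x>s+4w$, the probability $\mathbb P_x(Y<\tau)$ is then negligible, so $x$ is not early.

(ii) Suppose that $s'\in(s,s+4w]$ is an early atom. We have $\Psi(s)=\Psi'(s)=\Psi(s')=0$, and $\Psi$ does not vanish identically on $[s,s']$. Hence $\Psi''>0$ somewhere in $(s,s')$. Let $x$ be the infimum of such points. Since $\Psi''(s)\le0$, we get $\Psi''(x)=0$ and $\Psi'''(x)\ge0$.

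By (H2) and (11), the eavesdropper's term in (7) and its derivative are negligible at $x$. The properties of $q$ now give

$$cs^{-2}\le G(x)\le2/s,\qquad G'(x)\le Cs^{-5}. \tag{15}$$

We next locate $x$. By (11) and (13),

$$\sum_{y=\tau-L-1}^{\tau-1}v_B(y)\ge\log\frac s2-\log u-o(1)\ge1.$$

For these $y$ we have $\pi_x(y)\ge\pi_x(\tau)/2$, because $|x-\tau|=O(w)$ and $Lw/s\to0$. Thus (15) gives $\pi_x(\tau)\le4/s$.

This excludes $|x-\tau|\le\sqrt s$, where $\pi_x(\tau)\ge c/\sqrt s$ by Stirling's formula. It also excludes $x>\tau+\sqrt s$, because then

$$(\log s)^{-2}\le\mathbb P_{s'}(Y<\tau)\le\mathbb P_x(Y<\tau)\le\pi_x(\tau)\frac{\tau}{x-\tau}\le\frac8{\sqrt s}.$$

Therefore $x<\tau-\sqrt s$.

Finally, consider

$$G'(x)=\sum_y\pi_x(y)\,v_B(y)\,\frac{y-x}{x}.$$

By (14), the terms with $y\le\tau-L-2$ contribute negligibly to both $G(x)$ and $G'(x)$. All other terms have $y-x\ge\sqrt s/2$. Hence $G'(x)\ge cs^{-1/2}G(x)-Cs^{-5}\ge cs^{-5/2}$, which contradicts (15). ∎

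#### 3) Equal gains

Take $u=b$ and $s=s_1\ge M$, and suppose that a third atom exists. Then $s<T$, and (H1) is trivial. In this part, $o(1)$ refers to $M\to\infty$.

Let $\sigma$ be the least $z$ with $P(S\ge s\mid Z=z)\ge1/2$. As in (13), $P(b\mid Z=z)\le2^{\sigma-z}$ for $z\ge\sigma$. Since $\max_z\pi_{r(x)}(z)\le x^{-1/2}$,

$$\mathbb E_x\phi(Z+1)\le\frac1s+\frac{\mathbb P_x(Z<\sigma)+x^{-1/2}}{b}.$$

At every atom $x\ge s$ we have $j(x)\ge\gamma_0(x-b)$. Hence (9) gives a constant $c_1>0$ such that

$$\mathbb P_x(Z<\sigma)\ge c_1. \tag{16}$$

By (11), $\ell_E(z)\le\log(2r(b))$ for $z\le\sigma-2$. Together with (5) and (16), this gives $\mathbb E_x\ell_E(Z)\le(1-c_1+o(1))\log x$. Since $\Psi'(x)\ge0$, (6) implies

$$\mathbb P_x(Y\ge\tau)\log s-C\le\mathbb E_x\ell_B(Y)\le\mathbb E_x\ell_E(Z)\le(1-c_1+o(1))\log x.$$

So every atom in $[s,3s]$ is early. By Lemma 4(i), $s-w\le\tau\le s+2w$.

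For $t\ge s$ we have

$$(t/b)^{1/2}\le r(t)/r(b)\le\theta\,t/b,\qquad \theta=\frac{b+d/2}{b+d}<1.$$

The first inequality and (12) give $\omega_E(t,2\tau)\ge\omega_B(t,\tau)$, so $\sigma\le2\tau$. By (16), no atom exceeds $3s$. All atoms other than $b$ are therefore early.

Let $z^*=\lfloor r(s)+6w\rfloor$. For $z\le z^*$, the second inequality and (12) give

$$\sum_{t\ge s}\omega_E(t,z)\le\theta^{z^*}(3s/b)^{z^*-\tau+1}\sum_{t\ge s}\omega_B(t,\tau-1)\le e^{-cs+O(w\log s)}.$$

Thus (H2) holds, and Lemma 4(ii) rules out the third atom. This proves part (a).

#### 4) Unequal gains

Put $K=e^{\gamma/4}$ and $h(t)=\log t-1+1/t$, so that $(1-\eta)h(\rho)=\gamma$. We take $\gamma_0$ large enough for every inequality below.

By Lemma 2 and Jensen's inequality, $\mathbb E_x\ell_E(Z)\le\log(C\gamma x)$. Inserting this in (6) and using $\Psi'(x)\ge0$, we find that every atom $x>b$ satisfies

$$\mathbb E_x\ell_B(Y)\le\log x-\gamma/2. \tag{17}$$

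Since $\ell_B\ge\log b$, it follows that $s_1\ge be^{\gamma/2}$.

Call an atom $u$ *separated* if no other atom lies in $(u/K,Ku)$ and, with $y_u=\lceil2u\rceil$,

$$P(S<u\mid Y=y_u)\le P(u\mid Y=y_u).$$

The atom $b$ is separated. Let $u$ be separated and let $s\ge Ku$ be the next atom. Steps 1–4 show that $s$ is separated if $s<T$. Step 5 locates $s$, including when $s=T$.

*Step 1: atoms below $u$.* For $x\ge Ku$ and $y\ge x/2$, separation gives

$$P(S<u\mid Y=y)\le K^{-(y-y_u)}\le2^{-x/4}. \tag{18}$$

This proves (H1). For an atom $t<u$, we have $r(u)/r(t)\ge\frac{\eta b}{r(b)}\cdot\frac ut\ge(u/t)^{1/2}$. So (12) with $y=y_u$ shows that, for $z\ge\eta s/2$,

$$P(S<u\mid Z=z)\le K^{y_u-z/2}\le2^{-\eta s/8}.$$

*Step 2: atoms in $[s,Ks]$.* We have $\ell_B\ge\log(s/2)$ on $\{y\ge\tau\}$, and $\ell_B\ge\log b$ everywhere. So (17) gives, for each atom $x\in[s,Ks]$,

$$\mathbb P_x(Y<\tau)\log\frac{s}{2b}\ge\frac\gamma2-\log\frac{2x}{s}\ge1.$$

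All these atoms are early. In particular, $\tau\ge s-w$. There is no atom in $(s+4w,Ks]$, by Lemma 4(i) if $s<T$ and trivially if $s=T$.

*Step 3: atoms above $Ks$.* If such atoms exist, then $3s\le T$. Put $z_s=\lceil2r(s)\rceil$. Under $\mathbb P_{3s}$, each of the events $Y\ge y_s$ and $Z\ge z_s$ has probability at least $1/2$. Lemma 2 and monotonicity therefore give $\hat s(y_s),\hat r(z_s)\le C\gamma s$. By Markov's inequality,

$$P(S>Ks\mid Y=y_s),\quad P(S>Ks\mid Z=z_s)\ \le\ C\gamma/K\ \le\ 1/4. \tag{19}$$

By Step 2, the odds of $\{S>Ks\}$ against its complement at least double with each unit of $z$. Hence $P(S>Ks\mid Z=z)\le e^{-cs}$ for $z\le r(s)+6w$.

*Step 4: atoms in $[s,s+4w]$.* Let $y=\lceil s-w\rceil-1<\tau$ and $z\le r(s)+6w$. Then $y-z\ge(1-\eta)s/2$. For $t\in[s,s+4w]$, use $r(t)/r(u)\le t/u$ and $t/u\ge K$ in (12) to get

$$\frac{\omega_E(t,z)}{\omega_B(t,y)}\le K^{-(1-\eta)s/2}e^{2(1-\eta)s}\le e^{-(1-\eta)s}.$$

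By (H1) and $y<\tau$, we have $\sum_{t\ge s}\omega_B(t,y)\le2$. Together with Steps 1 and 3, this proves (H2).

If $s<T$, Lemma 4(ii) and Step 2 now exclude atoms in $(s,Ks]$. By (13), (19) and $\tau\le s+2w$, we also have $P(s\mid Y=y_s)\ge1/2$. So $s$ is separated. By induction, every atom below $T$ is separated.

*Step 5: the position of $s$.* Bayes' rule gives

$$j(x)=D(\pi_x\|\pi_u)-D(\pi_{r(x)}\|\pi_{r(u)})+\mathbb E_x\log P(u\mid Y)-\mathbb E_x\log P(u\mid Z). \tag{20}$$

By (H1) and (13), $\log P(u\mid Y=y)$ is negligible at $y=\lfloor s-2w\rfloor$. By (5) and (11), its increments are $O(\log(y+s))$. Hence $\mathbb E_s\log P(u\mid Y)=O(w\log s)$. By (H2), the same bound holds for $Z$.

Also, $j(s)=\kappa+\gamma(s-b)$ and $\gamma\le2\log(s/b)$. Thus

$$\gamma s=D(\pi_s\|\pi_u)-D(\pi_{r(s)}\|\pi_{r(u)})+O(s^{2/3}\log s). \tag{21}$$

The first divergence equals $s\,h(s/u)$. The second equals $\eta s\,h(s/u)+O(\log s+s/u)$. Therefore $h(s/u)=h(\rho)+O(u^{-1/4})$.

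Since $t\,h'(t)\ge1/2$ for $t\ge2$, the first bound in (1) follows. The errors are summable because $s_n\ge2^nb$, which gives the second bound.

*Step 6: the count.* Let $T<\infty$ and let $u$ be the largest atom. We claim that $T\le C\rho u$. If $T<Ku$, this holds because $K\le\rho$.

Otherwise, use (20) at $x=T$. Its last term is nonnegative. By (18) and the increment bound of Step 5, the preceding term is at least $-CT$. Hence $j(T)\ge(1-\eta)T\,h(T/u)-CT$. Now (8) gives $h(T/u)\le h(\rho)+C$, which proves the claim.

Since $u=s_{N-1}\le T$, (1) yields

$$(N-1)\log\rho-C\le\log T\le N\log\rho+C.$$

This $C$ does not increase when $\gamma_0$ is enlarged, and $\log\rho\ge\gamma_0$. Taking $\gamma_0\ge4C$ proves (2).

Finally, truncation of $S$ and the continuity of $J$ show that $V(T,\cdot)\to V(\infty,\cdot)$ pointwise as $T\to\infty$. These functions are concave and differentiable, so their derivatives converge. Hence $\rho(\mathcal A,\mathcal E)\to\rho(\infty,\mathcal E)$, which completes the proof. ∎

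### C. Proof of Theorem 2

First let $T=\infty$. We show that the support is finite if and only if $\gamma>0$.

Suppose that the support is infinite, and hence unbounded. The posterior given $Z=z$ then escapes to infinity as $z\to\infty$, so $\phi(z)\to0$. By (9), $j(x)=o(x)$. Since $j(s)=\kappa+\gamma(s-b)$ at arbitrarily large atoms, we get $\gamma=0$.

Suppose instead that the support is finite, with largest atom $s^*$. Then $\hat s(y)\to s^*$ and $\hat r(z)\to s^*+d$. By (6), $j'(x)\to\log(1+d/s^*)$. So (8) forces $\gamma\ge\log(1+d/s^*)>0$.

Next we bound the mean of the optimal input, for any $T$. On the support, $j$ agrees with a nondecreasing function. Chebyshev's association inequality and (10) give

$$\mathbb E[S]\,V(T,m)=\mathbb E[S]\,\mathbb E[j(S)]\le\mathbb E[S\,j(S)]\le\Gamma. \tag{22}$$

When $\gamma>0$, the mean of $S$ equals $b+m$. So for $T=\infty$, (22) forces $\gamma=0$ once $m>\max\{1,\Gamma/V(\infty,1)\}$.

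The function $m\mapsto\gamma$ is continuous and nonincreasing. It is positive near $0$, because $V>0$ and $V(\infty,0+)=0$. Hence there is $m_c\in(0,\infty)$ such that $\gamma>0$ exactly when $m<m_c$. Put $\mathcal E_c=m_c/(\alpha_B\Delta)$.

For $m<m_c$, the optimizer has finite support and remains optimal for every $T\ge s^*$. This proves (a). For $m\ge m_c$, the value $V(\infty,m)$ is constant, so by uniqueness the optimizer is the one for $m_c$. This proves (b).

For (c), fix a finite $m\ge m_c$. As $T\to\infty$, every weak limit of the optimizers is optimal for $T=\infty$, and so has infinite support. A weak limit of laws with at most $k$ atoms has at most $k$ atoms. Hence $N\to\infty$.

Under a peak constraint alone, (22) bounds the mean uniformly in $T\ge b+1$. The optimizer is then also the optimizer for one fixed finite $m\ge m_c$, and the previous argument applies. ∎

### D. Proof of Theorem 3

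(a) Fix $m$. Since $\gamma\le V/m$, Lemma 2 gives $i_B(x)\le C'x$ on $[b,T]$, with $C'$ independent of $T$.

Suppose that $[x/Q,Qx]$ contains no atom, where $Q$ and $x\le T$ are large. For every atom $t$ and every $y\in[x/2,2x]$,

$$-\log\pi_t(y)\ge y\log\frac yt-y+t\ge\frac x2(\log Q-2).$$

The same lower bound then holds for $-\log P_Y(y)$. Hence $i_B(x)\ge\frac x4(\log Q-2)-H(\pi_x)$, which is impossible for a large enough fixed $Q$. So every such interval contains an atom, and both assertions follow.

(b) Fix $x\in[b,T]$, and let $\delta$ be the distance from $\sqrt x$ to the set of square roots of atoms. For fixed $z$, put

$$W_s(y)=\Pr(Y=y\mid Z=z,S=s)=\frac{s^y\Pr(Z=z\mid Y=y)}{y!\,e^s\pi_{r(s)}(z)}.$$

This family has monotone likelihood ratios. Since $r(\sqrt{xu})^2\le r(x)r(u)$, direct summation gives, for every $u\ge b$,

$$B(x,u):=\sum_y\sqrt{W_x(y)W_u(y)}\le\exp\Big[-\frac{1-\eta}2(\sqrt x-\sqrt u)^2\Big].$$

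Write $P_{Y|Z=z}=\vartheta Q_-+(1-\vartheta)Q_+$, where $Q_-$ mixes the $W_s$ over atoms $s\le x$ and $Q_+$ mixes the rest. An empty part is omitted.

Let $u$ be the largest atom not exceeding $x$. The function $f=\sqrt{W_x/W_u}$ is nondecreasing on the common support, so $\mathbb E_{Q_-}f\le\mathbb E_{W_u}f=B(x,u)$. Also $\mathbb E_{W_x}[1/f]=B(x,u)$. By Cauchy–Schwarz, $\sum_y\sqrt{W_xQ_-}\le B(x,u)$. The symmetric argument applies to $Q_+$, and therefore

$$\sum_y\sqrt{W_xP_{Y|Z=z}}\le\sqrt2\,e^{-(1-\eta)\delta^2/2}.$$

Using $D(P\|Q)\ge-2\log\sum\sqrt{PQ}$ in (3), we obtain $j(x)\ge(1-\eta)\delta^2-\log2$. On the other hand, (8) gives

$$j(x)\le\kappa+\gamma(T-b)\le V\max\{1,\mathcal A/\mathcal E\}.$$

So $N$ intervals, each of half-length $\big[(V\max\{1,\mathcal A/\mathcal E\}+\log2)/(1-\eta)\big]^{1/2}$, cover $[\sqrt b,\sqrt T]$. ∎

### E. Proof of Theorem 4

Every interior atom is at least a double zero of $\Psi$. So $\Psi$ has at least $2N_\mu-2$ zeros in $[b,T]$, counted with multiplicity. By Rolle's theorem, $\Psi''$ has at least $2N_\mu-4$.

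Put $\Lambda=\log(T/b)$, so that $0\le v_B,v_E\le\Lambda$. For complex $x$ we have $|r(x)|-\Re\,r(x)\le|x|-\Re x$. Hence each expectation in (7) has modulus at most $\Lambda e^{|x|-\Re x}$.

If $d>0$, put $a=d/\eta$ and $\Phi(x)=x(x+a)\Psi''(x)$. This function is entire, with $\Phi(0)=a$. On the circle $|x|=eT$,

$$|\Phi(x)|\le(eT+a)(1+2eT\Lambda)\,e^{eT-\Re x}.$$

The mean of $\Re x$ on this circle is zero. By Jensen's formula, $\Phi$ has at most $eT+\log(1+2eT\Lambda)+\log(1+eT/a)$ zeros in $|x|\le T$.

If $d=0$, use $\Phi(x)=x\Psi''(x)$. Then $\Phi(0)\ge1-\eta$, and the same bound on the circle holds without the factor $eT+a$. In both cases, comparison with $2N_\mu-4$ proves the theorem. ∎

## V. Conclusions

At low average intensity, the optimal input of the degraded DT–PWC is binary for equal gains. For unequal gains its levels are nearly geometric, and their number is determined to within two consecutive integers. Without a peak constraint, the support is finite exactly when the gains are equal and the secrecy capacity has not yet saturated. The exact growth rate of the support for larger averages, and under a peak constraint alone, remains open.

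## Appendix A. Proof of Lemma 1

The feasible set is weakly compact and $J$ is continuous on it, so a maximizer exists.

Let $F,G$ have finite means and satisfy $G\le kF$ for some constant $k$. Writing $j_F$ for the density induced by $F$, data processing gives

$$\int j_F\,dG-J(G)=D(P_Y^G\|P_Y^F)-(1-\mu)D(P_Z^G\|P_Z^F)\ge0. \tag{23}$$

Equality requires $P_Y^G/P_Y^F$ to agree at any two values of $Y$ that can produce the same value of $Z$. Consecutive integers can do so, because $\eta<1$ or $d>0$. Equality thus forces $P_Y^G=P_Y^F$, and then $G=F$ by uniqueness of Laplace transforms.

Applying (23) to the components of a mixture shows that $J$ is strictly concave. Hence the maximizer is unique, $V$ is concave in $m$, and $V>0$. In particular, the maximizer is not a point mass.

Let $\gamma\ge0$ be any supergradient of $V$ at $m$, and put $\kappa=V-\gamma m$. Then $0\le\kappa\le V\le H(Y)\le C$. Every law $G$ on $[b,T]$ with finite mean satisfies $J(G)-\gamma\,\mathbb E_G[S-b]\le\kappa$, and the maximizer $F$ attains equality. In particular, $\gamma>0$ forces $\mathbb E_F[S-b]=m$.

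For $F_t=(1-t)F+t\delta_x$, (23) gives $J(F_t)\ge(1-t)J(F)+t\,j_{F_t}(x)$. It follows that $j_{F_t}(x)-\gamma(x-b)\le\kappa$. Letting $t\to0$ proves (8). Since $\int\Psi\,dF=0$ and $\Psi$ is continuous, equality holds on the support.

Two support points determine $\gamma$. The supergradient is therefore unique, and $V$ is differentiable.

Finally, $\Psi$ is analytic on $(0,\infty)$, and (7) shows that $\Psi''(x)\to\infty$ as $x\downarrow0$. So its zeros have no accumulation point in $[b,\infty)$. ∎

## Appendix B. Proof of Lemma 3

Given $Z=z$ and $S=s$, the difference $Z-Y$ is binomial with parameters $z$ and $\beta(s)=d/r(s)$. Let $S'$ be drawn from the posterior given $Z$, conditionally independently of everything else. By (3) and convexity,

$$j(x)\le\mathbb E_x\big[Z\,D_2(\beta(x)\|\beta(S'))\big], \tag{24}$$

where $D_2$ is the binary divergence. We use the Poisson identity $\mathbb E_x[Zf(Z)]=r(x)\,\mathbb E_xf(Z+1)$.

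First,

$$D_2(\beta(x)\|\beta(S'))\le\beta(x)\log\frac{r(S')}{d}+\frac d{S'}.$$

By Jensen's inequality and the Poisson identity, the first term contributes at most $d\,\mathbb E_x\log(\hat r(Z+1)/d)$ to (24). By (5), this is at most $C\log(x+2)$. The second term contributes $d\,r(x)\,\mathbb E_x\phi(Z+1)$. This proves (9).

For (10), let $S\sim F$, and write $r=r(S)$ and $r'=r(S')$. The bound $D_2(p\|p')\le(p-p')^2/(p'(1-p'))$ gives

$$S\,D_2(\beta(S)\|\beta(S'))\le\frac{dr_0}{b}\cdot\frac{(r-r')^2}{rr'}.$$

Given $Z$, the variables $r$ and $r'$ are independent and identically distributed. The Poisson identity therefore yields

$$\mathbb E\Big[Z\frac{(r-r')^2}{rr'}\Big]=2\,\mathbb E[\hat r(Z+1)-\hat r(Z)]=2\,\mathbb E\frac{\operatorname{Var}(r\mid Z)}{\hat r(Z)}\le2\,\mathbb E\frac{(r-Z-2)^2}{r'}.$$

Shifting the Poisson sum by two, and using the fourth central moment $3r^2+r$, gives

$$\mathbb E\frac{(r-Z-2)^4}{(Z+1)(Z+2)}\le3+\frac1{r_0}.$$

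Since $(r',Z)$ has the same law as $(r,Z)$,

$$\mathbb E\frac{(Z+1)(Z+2)}{r'^2}\le\Big(1+\frac2{r_0}\Big)^2.$$

The Cauchy–Schwarz inequality and (24) now give (10). ∎

## Appendix C. Proof of Theorem 5

As $m\to0$, Section IV-B shows that $\gamma$, $\rho$ and $s_1$ tend to infinity. It also shows that $\log\rho=\log s_1+O(1)$. Let $p_n$ be the mass of $s_n$. Since $\gamma>0$, we have $m=\sum_{n\ge1}p_n(s_n-b)$.

The integer $y=\lceil s_n-s_n^{2/3}\rceil-1$ lies below the switching point $\tau$ of the pair $(s_{n-1},s_n)$. Also, $\pi_t(y)$ increases in $t\le y$. Hence

$$p_n\pi_{s_n}(y)\le\Pr(S\le s_{n-1},Y=y)\le\pi_{s_{n-1}}(y).$$

By (1), $\log p_n\le-(1-o(1))s_n\log\rho$, uniformly in $n\ge1$. Summing gives $\log m\le-(1-o(1))s_1\log s_1$.

Conversely, the switching point of the pair $(b,s_1)$ satisfies $\tau\sim s_1$ by Lemma 4. Therefore

$$m\ge\Pr(S\ge s_1,Y=\tau)\ge p_0\pi_b(\tau)=e^{-(1+o(1))s_1\log s_1}.$$

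Thus $s_1\log s_1\sim\log(1/m)$, and $\log s_1=g(m)+o(1)$. This proves the assertion about $\rho$.

Equation (21) with $u=b$ now gives

$$\gamma=(1-\eta)\,[g(m)-1-\log b]+\eta\log\frac{r(b)}{\eta b}+o(1).$$

We have $V(\infty,m)=\int_0^m\gamma(t)\,dt$, and

$$\frac1m\int_0^mg(t)\,dt=g(m)+o(1)=g(\mathcal E)+o(1).$$

Substituting $C_S/\mathcal E=\alpha_BV/m$ and $r(b)=\lambda_E\Delta$ completes the proof. ∎
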